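# Initializing Score-based Generative Models for Arbitrary Distributions: the Role of the Log-Sobolev Deficit

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-based generative models (SGMs) can be run over a short horizon $T$ if the backward process starts from a data-dependent law, a device recently used to handle heavy-tailed targets. We show that the amount of data such an initialization needs is governed by one quantity: the deficit $\Delta_T$ of the noised law in the Gaussian logarithmic Sobolev inequality. First, for every target, noising a sample and denoising it again retains between $\Delta_T$ and $5\Delta_T$ nats of information about it. This gives a two-sided law for SGMs started from the noised training set, which can succeed with exponentially fewer samples than are needed to make that starting law accurate. Second, we prove that the deficit equals, up to a universal factor, the cost of splitting a law into a low-entropy mixture of nearly Gaussian pieces. This answers a question of Eldan, Lehec and Shenfeld. Third, we deduce that the deficit is the minimax exponent for learning an initialization, up to a logarithmic factor. In dimension $d$, this exponent is $\tilde O(1+d/T^2)$ for all sub-Gaussian targets, while heavy tails can force it up to order $d/T$.

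## 1 Introduction

Score-based generative models (Ho et al., 2020; Song et al., 2021) are a standard tool for sampling complex, high-dimensional data. They add Gaussian noise to the data up to a horizon $T$ and learn to remove it. Generation usually starts from a Gaussian law, so $T$ must be large enough for the noised law $p_T$ to be nearly Gaussian.

Heavy-tailed targets strain this design, because $p_T$ keeps their tails. Yu and Yu (2026) study score estimation in this regime, and Cherkaoui et al. (2026) the trade-off between initialization and training errors. Fassina et al. (2026) propose to keep $T$ small and start from a learned approximation of $p_T$, as in truncated diffusion (Zheng et al., 2023). For an arbitrary target, they bound the final KL error by the sum of an initialization, a training and a discretization error.

Their work raises two questions. They argue that noise makes $p_T$ easier to learn than the target, and they choose $T$ by a unimodality test. *What actually measures the difficulty of learning $p_T$?* They also obtain good, non-memorized images by starting from the noised training set, although in high dimension this law can be almost singular to $p_T$. *When does denoising repair such an initialization?*

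On the theoretical side, the noised training set approximates $p_T$ once the logarithm of its size exceeds the mutual information between clean and noised data. This is the soft covering phenomenon (Han and Verdú, 1993; Cuff, 2013; see also Goldfeld et al., 2020). The same threshold marks memorization by empirical scores (Biroli et al., 2024; Hunt et al., 2026). It ignores the mixing performed by denoising. That mixing is understood under isoperimetry, since noising followed by denoising is one step of the proximal sampler (Chen et al., 2022). The closest result on data-based initialization is due to Koehler et al. (2024). They obtain polynomial rates for Markov processes that have a higher-order spectral gap and are run long enough.

In this paper, we answer both questions with no assumption on tails, smoothness or isoperimetry. The relevant quantity is the log-Sobolev deficit of $p_T$. It is an area read from the denoising loss curve above the horizon. Related functionals of that curve control discretization errors (Aghapour and Bayraktar, 2026; Wainwright, 2026).

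Learning $p_T$ then requires a description of the laws with a given deficit. Dolbeault et al. (2025) proved that a small deficit forces closeness to one Gaussian in Hellinger distance, with a dimension-free constant. This gives no information when the deficit is large. Eldan et al. (2020, Question 7) asked whether every law with deficit $\Delta$ lies within squared Wasserstein distance $C\Delta$ of a Gaussian mixture whose weights have entropy at most $C\Delta$. They obtained a dimension-dependent estimate without entropy control. Austin (2020) proved a related decomposition on product spaces. To our knowledge, the Gaussian question has remained open.

**Contributions.**

- For every target, we determine up to a factor 5 the information that survives a round trip through noise. We deduce matching bounds on the area under the learning curve of the SGM started from noised data (Theorem 2.1).
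- We characterize the log-Sobolev deficit up to a universal factor. This answers the question of Eldan et al., also with KL divergence in place of the squared Wasserstein distance (Theorem 3.1).
- We determine the minimax exponent for learning an initialization up to a logarithmic factor (Theorem 3.2). We also prove an exponential gap between light and heavy tails (Proposition 4.1).

## 2 Convergence of Data-Initialized SGMs for General Distributions

Let $\mu$ be any probability measure on $\mathbb R^d$. We write $\mathrm I$ for mutual information, $\mathrm H$ for Shannon entropy, $\varphi_t$ for the density of $\mathcal N(0,t\mathrm{Id})$, $\gamma_c=\mathcal N(c,\mathrm{Id})$ and $\gamma=\gamma_0$. The letter $C$ denotes universal constants.

### 2.1 Forward Process, Round Trip and Deficit

We use the Variance Exploding process, with time measured by the noise variance:
$$X_t=X_0+B_t,\qquad X_0\sim\mu,$$
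where $B$ is an independent Brownian motion. Let $p_t$ be the law of $X_t$. Fix a horizon $T$ and an early stopping time $0\le\delta<T$. The exact backward kernel $\mathsf R(y,\cdot)$ is the law of $X_\delta$ given $X_T=y$.

Given $X_T$, let $(X'_t)_{t\le T}$ be a conditionally independent copy of $(X_t)_{t\le T}$. Thus $X'_\delta$ results from noising $X_0$ and denoising it exactly. We call this a *round trip*. It is the U-turn of Behjoo and Chertkov (2023).

**The deficit.** The posterior of $X_0$ given $X_T=y$ always has moments of all orders. Let $m_T(y)$ be its mean, and let $\operatorname{mmse}(T)=\mathbb E\|X_0-m_T(X_T)\|^2\le dT$. Define
$$\Delta_T=\Delta_T(\mu):=\mathrm I(X_0;X_T)-\frac{\operatorname{mmse}(T)}{2T}. \tag{1}$$

To explain the name, let $\mathcal I(\rho|\gamma_c)=\int\|\nabla\log\frac{\mathrm d\rho}{\mathrm d\gamma_c}\|^2\mathrm d\rho$ be the relative Fisher information. When it is finite, set
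$$\operatorname{def}(\rho):=\tfrac12\mathcal I(\rho|\gamma)-\mathrm{KL}(\rho\|\gamma).$$
The logarithmic Sobolev inequality (LSI) of Gross (1975) states that $\operatorname{def}(\rho)\ge0$. Replacing $\gamma$ by $\gamma_c$ in both terms does not change $\operatorname{def}(\rho)$.

Suppose that $\mu$ has finite variance. Tweedie's formula reads $\nabla\log(p_1/\varphi_1)=m_1$, so $\mathcal I(p_1|\gamma)=\mathbb E\|X_0\|^2-\operatorname{mmse}(1)$. Also $\mathrm{KL}(p_1\|\gamma)=\frac12\mathbb E\|X_0\|^2-\mathrm I(X_0;X_1)$. Scaling and the I-MMSE identity (Guo et al., 2005) then give
$$\Delta_T=\operatorname{def}\big(\operatorname{Law}(X_T/\sqrt T)\big)=\frac12\int_T^\infty\frac{\operatorname{mmse}(t)-\operatorname{mmse}(T)}{t^2}\,\mathrm dt. \tag{2}$$
Definition (1) needs no moments, and $\Delta_T\in[0,\infty]$ for every $\mu$ by Lemma 6.2.

### 2.2 TV Control on the Generated Law

**Empirical initialization.** Given i.i.d. samples $X^1,\dots,X^n\sim\mu$, set
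$$\hat p^{\,n}_T=\frac1n\sum_{i=1}^n\varphi_T(\cdot-X^i),\qquad e_n=\mathbb E\,\mathrm{TV}\big(\hat p^{\,n}_T\mathsf R,\;p_\delta\big).$$
The distance is computed for a fixed training set and then averaged. In practice, $\mathsf R$ is replaced by a kernel $\mathsf R^\theta$ built from a trained score and a discretization.

**H1.** The kernel $\mathsf R^\theta$ is fixed independently of $X^1,\dots,X^n$, and
$$\mathrm E_{\rm den}:=\int\mathrm{KL}\big(\mathsf R(y,\cdot)\,\|\,\mathsf R^\theta(y,\cdot)\big)\,p_T(y)\,\mathrm dy<\infty .$$

The usual Girsanov argument bounds $\mathrm E_{\rm den}$ by the training and discretization errors (Fassina et al., 2026, proof of Theorem 2.1).

**Theorem 2.1.** *Let $\mu$ be any distribution, and let $\kappa=\delta\operatorname{mmse}(T)/T^2\le\delta d/T$. Then*
$$\Delta_T\;\le\;\mathrm I(X_0;X'_\delta)\;\le\;5\Delta_T+\kappa/2. \tag{3}$$
*The sequence $(e_n)$ is nonincreasing and satisfies*
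$$\Delta_T-1\;\le\;\sum_{n\ge1}\frac{e_n}{n}\;\le\;10\Delta_T+\kappa+5. \tag{4}$$
*Under H1, for every $n\ge1$,*
$$\mathbb E\,\mathrm{TV}\big(\hat p^{\,n}_T\mathsf R^\theta,p_\delta\big)\le\frac{10\Delta_T+\kappa+5}{\log(n+1)}+\sqrt{\mathrm E_{\rm den}/2}. \tag{5}$$

**The role of denoising.** Let $n(\varepsilon)$ be the least $n$ with $e_n\le\varepsilon$. The sum in (4) differs from $\int_0^1\log n(\varepsilon)\,\mathrm d\varepsilon$ by at most 1. So, for small $\delta$ and *each individual target*, the logarithm of the sample complexity, averaged over accuracies, is $\Delta_T$ up to universal constants.

The same sum for the initialization errors $\mathbb E\,\mathrm{TV}(\hat p^{\,n}_T,p_T)$ is at least $\mathrm I(X_0;X_T)-1$, by Lemma 6.3. Denoising therefore removes the term $\operatorname{mmse}(T)/(2T)$ from the exponent. As Section 4 shows, this term can be almost all of it.

## 3 Learned Initialization for SGMs through Mixture Decompositions

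We now ask how hard it is to estimate $p_T$ itself, without access to a score.

### 3.1 Structure of Laws with a Given Deficit

A *decomposition* of $\rho$ is a countable mixture $\rho=\sum_j\pi_j\rho_j$ of probability measures, together with centers $c_j\in\mathbb R^d$. Its *cost* is
$$\mathrm H(\pi)+\frac12\sum_j\pi_j\,\mathcal I(\rho_j|\gamma_{c_j}).$$

**Theorem 3.1.** *Let $\rho$ be any probability measure on $\mathbb R^d$ with $\mathcal I(\rho|\gamma)<\infty$. Every decomposition of $\rho$ costs at least $\operatorname{def}(\rho)$, and some decomposition costs at most $2000\operatorname{def}(\rho)$. In particular, there is a discrete probability measure $\lambda$ such that*
$$\max\Big\{\mathrm H(\lambda),\ \mathrm{KL}(\rho\,\|\,\lambda*\gamma),\ \tfrac12W_2^2(\rho,\lambda*\gamma)\Big\}\le2000\operatorname{def}(\rho). \tag{6}$$

The theorem does not require $\rho$ to be a noised law. The bounds on $\mathrm H$ and $W_2$ answer Question 7 of Eldan et al. (2020). The KL bound gives a strengthening raised in their Remark 5.

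Write $\mathrm h^2(p,q)=1-\int\sqrt{pq}$ for the squared Hellinger distance. If $\pi_1$ is the largest weight, then $1-\pi_1\le\mathrm H(\pi)$. Convexity and the LSI then give $\mathrm h^2(\rho,\gamma_{c_1})\le2000\operatorname{def}(\rho)$, which recovers the log-Sobolev stability theorem of Dolbeault et al. (2025).

### 3.2 Non-asymptotic Control for Learned Initializations

**The model class.** For an integer $\ell\ge1$, let $\mathcal Q_\ell$ be the set of probability densities
$$q(y)=\sum_{j=1}^{\lceil e^\ell\rceil}\varphi_T(y-c_j)P_j(y)^2,$$
where $c_j\in\mathbb R^d$ and each $P_j$ is a polynomial of degree at most $\ell$. These are mixtures of the densities of Gallant and Nychka (1987). Their likelihoods and successive conditional laws are explicit, so they can be sampled as triangular normalizing flows.

Fix $K\ge1$ and $0<\varepsilon\le1/100$. Let $n_{\rm clean}$ be the least $n$ for which some estimator $\hat q$, given $n$ samples from $\mu$, satisfies
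$$\sup_{\mu:\ \Delta_T(\mu)\le K}\mathbb E\,\mathrm h^2(\hat q,p_T)\le\varepsilon .$$
Define $n_{\rm noisy}$ in the same way with samples from $p_T$.

**Theorem 3.2.** *For any distribution $\mu$ and any $\ell\ge1$,*
$$\inf_{q\in\mathcal Q_\ell}\mathrm h^2(p_T,q)\le2000\,\Delta_T/\ell. \tag{7}$$
*Moreover, for all $d\ge1$ and $T>0$, with $r=K/\varepsilon$,*
$$\frac r{200}\le\log n_{\rm clean}\le\log n_{\rm noisy}\le Cr\log\Big(e+\frac dr\Big). \tag{8}$$

By data processing, an SGM started from such a $\hat q$ has expected TV error at most $\sqrt{2\varepsilon}+\sqrt{\mathrm E_{\rm den}/2}$. The flow guarantee of Fassina et al. (2026, Theorem 3.1) assumes sub-exponential log-likelihood ratios and leaves the approximation error unquantified. Theorem 3.2 controls both approximation and estimation through $\Delta_T$ alone.

### 3.3 Choice of $T$ and of the Noise Scheme

Both theorems suggest taking the smallest $T$ for which $\Delta_T$ is a small fraction of $\log n$, up to the logarithm in (8). By (2), the deficit is nonincreasing in $T$ and is determined by the optimal denoising losses. Unimodality is not needed: $k$ modes add at most $\log k$ to the deficit, however far apart they are.

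Fassina et al. compare training on one fixed noised dataset with resampling the noise at every epoch. The upper bound in (8) uses only a fixed noised dataset, while the lower bound covers every use of the clean data. Resampling therefore changes the minimax exponent on these classes by at most a logarithmic factor.

## 4 Illustration on Light and Heavy Tails

A law is *$\sigma^2$-sub-Gaussian* if $\mathbb Ee^{\langle u,X-\mathbb EX\rangle}\le e^{\sigma^2\|u\|^2/2}$ for all $u$.

**Proposition 4.1.**

*(a) If $\mu$ is a mixture of $k$ laws that are each $\sigma^2$-sub-Gaussian, then $\Delta_T\le\log k+d\sigma^4/(2T^2)$.*

*(b) Let $\mu$ be a mixture of $k$ Student laws with $\nu\neq4$ degrees of freedom and scale matrices at most $\mathrm{Id}$. Then, for $T\ge1$,*
$$\Delta_T\le\log k+C_\nu\big(1+d\,T^{-\min(\nu,4)/2}\big).$$

*(c) Let $s\ge2$ be even and $1\le T\le d/(32\log(4d^s))$. Consider the laws with $\mathbb E\langle u,X_0\rangle^s\le(s-1)!!+1$ for all unit vectors $u$. Every estimator using at most $\frac12e^{d/(32T)}$ clean samples has $\mathbb E\,\mathrm h^2(\hat q,p_T)\ge1/80$ for one of these laws.*

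**An inaccurate initialization with an accurate output.** Take $\mu=\gamma$, $T=\sqrt d$ and $\delta=0$. Then (a) and (4) give $e_n\le10/\log(n+1)$ in every dimension. However, the information density of $(X_0,X_T)$ has mean $\frac d2\log(1+1/T)\sim\sqrt d/2$ and variance $d/(1+T)\sim\sqrt d$. By (11) below, $\mathbb E\,\mathrm{TV}(\hat p^{\,n}_T,p_T)\to1$ whenever $\log n=o(\sqrt d)$. Any bound that adds the initialization error to the other errors is vacuous in this range.

**The price of heavy tails.** At fixed accuracy, (a) and (8) show that $\exp\big(O((1+d/T^2)\log(2+T))\big)$ samples suffice to learn $p_T$ for every 1-sub-Gaussian target. By (c), under a moment bound of any fixed order, $\exp(\Omega(d/T))$ samples can be necessary. For Student mixtures with $\nu=3$, the family used by Fassina et al., (b) gives the intermediate upper bound $d/T^{3/2}$ on the dimension-dependent part of the deficit.

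## 5 Discussion and Conclusion

The log-Sobolev deficit measures what a round trip remembers, how many training points a short-horizon SGM needs, and how complex the noised law is. Three questions remain: (i) the logarithmic gap in (8); (ii) the passage to practical training; and (iii) extreme quantiles.

For (i), the two sides of (8) match when $r$ is at least of order $d$. We do not determine the exact exponent for smaller $r$.

For (ii), H1 requires the initialization sample to be held out from score training. The estimator behind (8) is not the maximum likelihood estimator, and we make no claim about its running time.

For (iii), our guarantees are in TV and Hellinger distance. They do not control relative errors on events much rarer than the stated accuracy.

## 6 Proofs of Results of Theorem 2.1

This section has two parts.

- Section 6.1 constructs a smooth proxy for the score, removes moment assumptions, and relates learning curves to mutual information.
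- Section 6.2 proves the theorem.

**Additional notation.** After dividing space by $\sqrt T$ and time by $T$, we may take $T=1$. Write $X=X_0$, $Y=X_1=X+Z$, $X'=X'_0$, and drop the time from $m$, $p$, $\varphi$, $\operatorname{mmse}$ and $\Delta$. Matrix norms are Frobenius norms. For $G\ge0$, let $\operatorname{Ent}(G)=\mathbb E[G\log G]-\mathbb EG\log\mathbb EG$.

We use three classical consequences of the LSI (Bakry et al., 2014):

- the Poincaré inequality $\mathbb E\|w(Z)-\mathbb Ew(Z)\|^2\le\mathbb E\|\nabla w(Z)\|^2$;
- Talagrand's inequality $W_2^2(\rho,\gamma_c)\le2\,\mathrm{KL}(\rho\|\gamma_c)$;
- entropy decay along the Ornstein–Uhlenbeck semigroup, in the form
$$\operatorname{Ent}\big(\mathbb E[g(B_1)\mid B_\delta]\big)\le\delta\operatorname{Ent}\big(g(B_1)\big),\qquad g\ge0. \tag{9}$$

### 6.1 Lemmas Required for Theorem 2.1

**Lemma 6.1 (Smooth proxy).** *Let $Y\sim\rho=f\gamma$ with $\mathcal I(\rho|\gamma)<\infty$, and let $v=\nabla\log f$. There is a smooth map $w:\mathbb R^d\to\mathbb R^d$ such that*
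$$\mathbb E\|v(Y)-w(Y)\|^2+\mathbb E\|\nabla w(Y)\|^2\le4\operatorname{def}(\rho).$$

*Proof.* Let $F_t=tY+\beta_t$, where $\beta$ is an independent standard Brownian bridge. This is the Föllmer process of $\rho$. For $0<t<1$, the map $v_t=\nabla\log(f*\varphi_{1-t})$ is smooth. Put $V_t=v_t(F_t)$ and $V_1=v(Y)$.

By Eldan et al. (2020, Propositions 9–11), $V$ is a square-integrable martingale, $\mathrm dV_t=\nabla v_t(F_t)\,\mathrm dW_t$ for a Brownian motion $W$, and
$$\int_0^1\mathbb E\|V_1-V_t\|^2\,\mathrm dt=2\operatorname{def}(\rho). \tag{10}$$
Itô's isometry and Tonelli's theorem then give $\int_0^1t\,\mathbb E\|\nabla v_t(F_t)\|^2\mathrm dt\le2\operatorname{def}(\rho)$.

Set $w_{t,z}(y)=v_t\big(ty+\sqrt{t(1-t)}\,z\big)$. Average the quantity in the statement, with $w=w_{t,z}$, over uniform $t\in(0,1)$ and $z\sim\gamma$. The average is
$$\int_0^1\Big(\mathbb E\|V_1-V_t\|^2+t^2\,\mathbb E\|\nabla v_t(F_t)\|^2\Big)\mathrm dt\le4\operatorname{def}(\rho).$$
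Some pair $(t,z)$ does no worse than the average. ∎

**Lemma 6.2 (Truncation).** *Let $\mu^L$ be $\mu$ conditioned on $\{\|x\|\le L\}$. Then $\limsup_{L\to\infty}\Delta(\mu^L)\le\Delta(\mu)$. Moreover, the law of $(X,Y,X')$ under $\mu^L$ converges in TV to its law under $\mu$.*

*Proof.* Let $A=\mathbf 1\{\|X\|\le L\}$ and $a_L=\mathbb EA\to1$. A superscript $L$ refers to $\mu^L$. The chain rule gives
$$\mathrm I(X;Y)\ge\mathrm I(X;Y\mid A)\ge a_L\,\mathrm I^L(X;Y).$$
By dominated convergence, $p^L\to p$ and $m^L\to m$ pointwise. Since $a_L\operatorname{mmse}^L=\mathbb E[A\|X-m^L(Y)\|^2]$, Fatou's lemma gives $\liminf\operatorname{mmse}^L\ge\operatorname{mmse}$. This proves the first claim.

With respect to $\mu(\mathrm dx)\,\mathrm dy\,\mu(\mathrm dx')$, the triple has density
$$\mathbf 1\{\|x\|\le L,\ \|x'\|\le L\}\,\frac{\varphi(y-x)\varphi(y-x')}{a_L^2\,p^L(y)}.$$
This converges pointwise to the density under $\mu$, and Scheffé's lemma concludes. ∎

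The next lemma sums the standard soft covering estimates (Cuff, 2013) over $n$.

**Lemma 6.3 (Learning curves).** *Let $(U,V)$ have density $k$ with respect to $P_U\otimes P_V$. For i.i.d. copies $U_i$ of $U$, let $e_n=\mathbb E\,\mathrm{TV}\big(\frac1n\sum_{i\le n}P_{V|U=U_i},P_V\big)$. Then $(e_n)$ is nonincreasing and*
$$\mathrm I(U;V)-1\le\sum_{n\ge1}e_n/n\le2\,\mathrm I(U;V)+5 .$$

*Proof.* An average of $n+1$ terms is the mean of its leave-one-out averages, so monotonicity follows from convexity.

Let $\tilde V\sim P_V$ be independent of the $U_i$. Put $k_i=k(U_i,\tilde V)$, $\bar k=\frac1n\sum_ik_i$ and $k_*=k(U,V)$. Then $e_n=\mathbb E(\bar k-1)_+=\frac12\mathbb E|\bar k-1|$, and $\mathbb E[k_1g(k_1)]=\mathbb Eg(k_*)$ for $g\ge0$.

Since $(\bar k-1)_+\ge\sum_i(k_i/n-1)_+$,
$$e_n\ge\mathbb E(1-n/k_*)_+. \tag{11}$$
For every $x>0$, $\sum_{n\le x}(1/n-1/x)\ge\log x-1$. As $\mathbb E\log k_*=\mathrm I(U;V)$, the lower bound follows.

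For the upper bound, split each $k_i$ at the level $\sqrt n$ and center both parts conditionally on $\tilde V$. The lower part has second moment at most $\sqrt n$, and the upper part has mean $\mathbb P(k_*>\sqrt n)$. Hence
$$e_n\le\tfrac12n^{-1/4}+\mathbb P(k_*^2>n).$$
Summing gives $\sum_n e_n/n\le\frac52+1+2\,\mathbb E(\log k_*)_+$. Finally, $\mathbb E(\log k_*)_-=\mathbb E[k_1(\log k_1)_-]\le1/e$. ∎

### 6.2 Proof of Theorem 2.1

Since $X$ and $X'$ are conditionally i.i.d. given $Y$, the chain rule gives, in $[0,\infty]$,
$$\mathrm I(X;Y)=\mathrm I(X';X,Y)=\mathrm I(X';X)+\mathrm I(X';Z\mid X). \tag{12}$$

**Lower bound in (3).** Given $(X,Z)$, the variable $X'$ has density $x'\mapsto g_{x'}(X+Z)$ with respect to $\mu$, where $g_{x'}(y)=\varphi(y-x')/p(y)$. Tweedie's formula gives $\nabla\log g_{x'}(y)=x'-m(y)$. Applying the LSI in $Z$,
$$\mathrm I(X';Z\mid X)=\iint\operatorname{Ent}\big(g_{x'}(x+Z)\big)\,\mu(\mathrm dx')\mu(\mathrm dx)\le\tfrac12\mathbb E\|X'-m(Y)\|^2=\tfrac12\operatorname{mmse}. \tag{13}$$
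By (12), $\mathrm I(X;X')\ge\Delta$. Since $X\to X'_\delta\to X'$ is a Markov chain, $\mathrm I(X;X'_\delta)\ge\Delta$ as well.

**Upper bound in (3) for $\delta=0$.** By Lemma 6.2 and lower semicontinuity of mutual information, we may assume that $\mu$ has bounded support.

Let $\zeta=X'-\mathbb E[X'\mid X]$, a function of $(X,X')$. As $Z\sim\gamma$ is independent of $X$, the Donsker–Varadhan inequality gives
$$\mathrm I(X';Z\mid X)=\mathbb E\,\mathrm{KL}(P_{Z|X,X'}\|\gamma)\ge\mathbb E\langle\zeta,Z\rangle-\tfrac12\mathbb E\|\zeta\|^2 .$$
Functions of $X$ are orthogonal to $Z$, and $\mathbb E[X'\mid X,Y]=m(Y)$. Also, $m(Y)-X$ is orthogonal to functions of $Y$. Therefore
$$\mathbb E\langle\zeta,Z\rangle=\mathbb E\langle m(Y)-X,\;Y-X\rangle=\operatorname{mmse}.$$
Conditioning on $(X,Y)$ also gives
$$\mathbb E\|\zeta\|^2=\operatorname{mmse}+\Gamma,\qquad\Gamma:=\mathbb E\big\|m(Y)-\mathbb E[m(Y)\mid X]\big\|^2 .$$
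With (12), these yield $\mathrm I(X;X')\le\Delta+\Gamma/2$.

Apply Lemma 6.1 to $\rho=p$, for which $v=m$ and $\operatorname{def}(\rho)=\Delta$. The Poincaré inequality, used conditionally on $X$, gives
$$\Gamma\le\mathbb E\big\|m(Y)-\mathbb E[w(Y)\mid X]\big\|^2\le2\,\mathbb E\|m(Y)-w(Y)\|^2+2\,\mathbb E\|\nabla w(Y)\|^2\le8\Delta .$$
Hence $\mathrm I(X;X')\le5\Delta$.

**Early stopping.** Now let $\mu$ be arbitrary. The two trajectories are exchangeable, so
$$\mathrm I(X;X'_\delta)=\mathrm I(X';X_\delta)\le\mathrm I(X';X)+\mathrm I(X';B_\delta\mid X).$$
Given $X=x$ and $B_\delta$, the density of $X'$ is $\mathbb E[g_{x'}(x+B_1)\mid B_\delta]$. By (9) and (13), the last term is at most $\delta\operatorname{mmse}/2=\kappa/2$. This proves (3).

**Proof of (4) and (5).** Apply Lemma 6.3 to $(U,V)=(X,X'_\delta)$. The density $k$ exists because $\gamma_x\ll p$ implies $\gamma_x\mathsf R\ll p_\delta$. Together with (3), this gives (4). Monotonicity gives $e_n\log(n+1)\le\sum_je_j/j$.

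To replace $\mathsf R$ by $\mathsf R^\theta$, we average over the training set as in Koehler et al. (2024). Since $\mathbb E\hat p^{\,n}=p$, convexity and the inequalities of Pinsker and Jensen give
$$\mathbb E\,\mathrm{TV}(\hat p^{\,n}\mathsf R^\theta,\hat p^{\,n}\mathsf R)\le\int\mathrm{TV}\big(\mathsf R^\theta(y,\cdot),\mathsf R(y,\cdot)\big)p(y)\,\mathrm dy\le\sqrt{\mathrm E_{\rm den}/2}.$$
The triangle inequality proves (5). ∎

## 7 Proofs of Results of Theorems 3.1 and 3.2

We observe the proxy of Lemma 6.1 through Gaussian noise, and then quantize the observation. Decomposing a measure by a Gaussian observation is an idea of Eldan (2020) and El Alaoui and Montanari (2022). Here the observed quantity is the proxy score, which makes the information cost proportional to the deficit.

### 7.1 Quantization without an Additive Constant

One-shot coding bounds usually lose an additive constant (Li and El Gamal, 2018). The first step below is a standard bound of that kind. The second removes the constant, as is needed for small deficits.

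**Lemma 7.1.** *Let $\xi,\hat\xi$ be random vectors in $\mathbb R^d$ with $R:=\mathrm I(\xi;\hat\xi)+\mathbb E\|\xi-\hat\xi\|^2<\infty$. There is a measurable map $\psi:\mathbb R^d\to\mathbb R^d$ with countable range such that*
$$\mathrm H(\psi(\xi))+\mathbb E\|\xi-\psi(\xi)\|^2\le101R .$$

*Proof.* If $R=0$, then $\xi$ is constant, so assume $R>0$. Let $Q$ be the law of $\hat\xi$, and set
$$\Lambda(x)=-\log\int e^{-\|x-c\|^2}Q(\mathrm dc)\ge0 .$$
The Donsker–Varadhan inequality, applied to the law of $\hat\xi$ given $\xi$, shows that $\mathbb E\Lambda(\xi)\le R$.

*Step 1.* We claim that every random vector $\xi'$ with $\mathbb E\Lambda(\xi')<\infty$ admits a map $\psi$ with
$$\mathrm H(\psi(\xi'))+\mathbb E\|\xi'-\psi(\xi')\|^2\le3\,\mathbb E\Lambda(\xi')+3. \tag{14}$$
The ball $\{c:\|x-c\|^2\le\Lambda(x)+1\}$ has $Q$-mass at least $e^{-\Lambda(x)}-e^{-\Lambda(x)-1}\ge e^{-\Lambda(x)}/2$. Draw $c_1,c_2,\dots$ independently from $Q$, and let $\tau(x)$ be the index of the first point in this ball. Jensen's inequality gives $\mathbb E\log\tau(x)\le\Lambda(x)+\log2$.

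Fix a realization of the sequence with $\mathbb E\log\tau(\xi')\le\mathbb E\Lambda(\xi')+\log2$, and put $\psi(x)=c_{\tau(x)}$. The distortion is at most $\mathbb E\Lambda(\xi')+1$. Comparing the law of $\tau(\xi')$ with the law proportional to $i^{-2}$ gives $\mathrm H(\tau(\xi'))\le2\,\mathbb E\log\tau(\xi')+\frac12$. This proves (14).

If $R\ge1/(12e)$, then $3R+3\le101R$ and we are done.

*Step 2.* Assume $R<1/(12e)$. We have
$$\int\mathbb E\big[1-e^{-\|\xi-c\|^2}\big]Q(\mathrm dc)=\mathbb E\big[1-e^{-\Lambda(\xi)}\big]\le R .$$
Since $1-e^{-u}\ge\frac12\min(1,u)$, some $c_0$ satisfies $\mathbb E\min(1,\|\xi-c_0\|^2)\le2R$. Translate so that $c_0=0$. Then
$$Q(\|c\|>1)\le\mathbb E\min(1,\|\hat\xi\|^2)\le4R+2\,\mathbb E\|\xi-\hat\xi\|^2\le6R .$$

Let $F=\{x:\|x\|>4,\ \Lambda(x)\le\|x\|^2/4\}$ and $\alpha=\mathbb P(\xi\in F)$. Outside $F$, we have $\|x\|^2\le16\min(1,\|x\|^2)+4\Lambda(x)$. Hence
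$$\mathbb E\big[\|\xi\|^2\mathbf 1\{\xi\notin F\}\big]\le36R. \tag{15}$$

For $x\in F$ and $\|c\|\le1$, we have $e^{-\|x-c\|^2}\le e^{-9\|x\|^2/16}\le e^{-\Lambda(x)}/2$. Thus $e^{-\Lambda(x)}/2\le Q(\|c\|>1)\le6R$, that is,
$$\Lambda\ge\log\tfrac1{12R}\ge1\quad\text{on }F .$$
It follows that $\alpha\le\alpha\log\frac1{12R}\le R$. Therefore
$$\mathrm H(\mathbf 1_F(\xi))\le\alpha+\alpha\log\tfrac1{12R}+\alpha\log\tfrac{12R}\alpha\le2R+\tfrac{12R}e\le7R. \tag{16}$$

Set $\psi=0$ outside $F$. If $\alpha>0$, define $\psi$ on $F$ by applying Step 1 to $\xi$ conditioned on $F$. The contribution of $F$ is at most $\alpha\big(3\,\mathbb E[\Lambda(\xi)\mid\xi\in F]+3\big)\le6R$. Adding (15) and (16) gives a total of at most $49R$. ∎

### 7.2 Proof of Theorem 3.1

Write $D=\operatorname{def}(\rho)$.

**Lower bound.** Take a decomposition of finite cost. Fisher information is convex, and $\sum_j\pi_j\mathrm{KL}(\rho_j\|\gamma)\le\mathrm{KL}(\rho\|\gamma)+\mathrm H(\pi)$. Hence $D\le\mathrm H(\pi)+\sum_j\pi_j\operatorname{def}(\rho_j)$. Computing $\operatorname{def}(\rho_j)$ relative to $\gamma_{c_j}$ shows that it is at most $\frac12\mathcal I(\rho_j|\gamma_{c_j})$.

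**A noisy observation of the proxy.** Let $Y\sim\rho$, and take $v$ and $w$ from Lemma 6.1. Put $a=\mathbb E\|v(Y)-w(Y)\|^2$ and $b=\mathbb E\|\nabla w(Y)\|^2$, so that $a+b\le4D$. Let
$$U=w(Y)+Z',\qquad Z'\sim\gamma\text{ independent of }Y .$$
The law $\rho_u$ of $Y$ given $U=u$ is proportional to $\varphi(u-w(y))\,\rho(\mathrm dy)$. Its score relative to $\gamma$, evaluated at $(Y,U)$, is
$$S=v(Y)+\nabla w(Y)^\top Z' .$$
By independence, $\mathbb E\,\mathcal I(\rho_U|\gamma)=\mathbb E\|S\|^2=\mathcal I(\rho|\gamma)+b$. The chain rule gives $\mathbb E\,\mathrm{KL}(\rho_U\|\gamma)=\mathrm{KL}(\rho\|\gamma)+\mathrm I(Y;U)$. Averaging the LSI for $\rho_U$ therefore yields
$$\mathrm I(Y;U)\le D+b/2\le3D. \tag{17}$$

The vector $w(Y)$ is square-integrable. Let $\xi=\mathbb E[w(Y)\mid U]$. Apply (1) and (2) to the law of $w(Y)$ with $T=1$. Since a deficit is nonnegative,
$$\mathbb E\|w(Y)-\xi\|^2\le2\,\mathrm I(w(Y);U)\le6D. \tag{18}$$

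**Quantization.** Apply Lemma 7.1 with $\hat\xi=w(Y)$. By data processing, (17) and (18), we have $R\le9D$. Write $\psi(\xi)=c_J$, where $(c_j)$ lists the distinct values of $\psi$. The index $J$ is a function of $U$, and
$$\mathrm H(J)+\mathbb E\|\xi-c_J\|^2\le909D .$$

Let $\pi$ be the law of $J$ and $\rho_j$ the law of $Y$ given $J=j$. Each $\rho_j$ is a mixture of the laws $\rho_u$, whose score relative to $\gamma_c$ is $S-c$. Split
$$S-c_J=(v-w)(Y)+\nabla w(Y)^\top Z'+(w(Y)-\xi)+(\xi-c_J).$$
Convexity of Fisher information gives
$$\sum_j\pi_j\,\mathcal I(\rho_j|\gamma_{c_j})\le\mathbb E\|S-c_J\|^2\le4\big(a+b+6D+\mathbb E\|\xi-c_J\|^2\big).$$
The cost is thus at most $\mathrm H(J)+2\,\mathbb E\|\xi-c_J\|^2+20D\le1838D$.

**Proof of (6).** Let $\lambda$ be the law of $c_J$. By joint convexity and Talagrand's inequality, both $\mathrm{KL}(\rho\|\lambda*\gamma)$ and $\frac12W_2^2(\rho,\lambda*\gamma)$ are at most $\sum_j\pi_j\mathrm{KL}(\rho_j\|\gamma_{c_j})$. By the LSI, this sum is at most the cost. ∎

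### 7.3 Results for the Proof of Theorem 3.2

We use two published results.

**(F1)** (Baraud et al., 2017.) Let $\mathcal Q$ be a countable class of densities whose subgraphs have VC dimension at most $V$, with $V\ge1$. There is an estimator $\hat q$ such that, for $n$ i.i.d. samples from any density $p$,
$$\mathbb E\,\mathrm h^2(p,\hat q)\le C\Big(\inf_{q\in\mathcal Q}\mathrm h^2(p,q)+\frac{V\log(en)}n\Big).$$

**(F2)** (Anthony and Bartlett, 1999, Theorem 8.14.) Consider a class of sets with $N$ real parameters. Suppose membership can be decided with $t$ arithmetic operations, comparisons and exponentials. Then the VC dimension is at most $Ct^2N^2$.

The lower bounds rest on the following instance of Assouad's method, stated for a general $T$.

**Lemma 7.2.** *Let $0<\eta\le1/2$, and take distinct points $x_0$ and $x_{i,0},x_{i,1}$ for $1\le i\le M$. Suppose that, for each of these points $x$, the law $\mathcal N(x,T\mathrm{Id})$ puts mass at most $\eta/(10M)$ outside the Voronoi cell of $x$. For $\omega\in\{0,1\}^M$, let $\mu_\omega$ give mass $1-\eta$ to $x_0$ and $\eta/M$ to each $x_{i,\omega_i}$. Then every estimator using $n\le M$ clean samples has $\mathbb E\,\mathrm h^2(\hat q,p_T)\ge\eta/40$ for some $\omega$.*

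*Proof.* Let $A_i$ be the cell of $x_{i,0}$. Its $p_T$-mass is at least $0.9\eta/M$ if $\omega_i=0$, and at most $0.1\eta/M$ otherwise. By data processing,
$$\mathrm h^2(\hat q,p_T)\ge\frac12\sum_i\Big(\sqrt{\hat q(A_i)}-\sqrt{p_T(A_i)}\Big)^2 .$$

Draw $\omega$ uniformly. With probability $(1-\eta/M)^n\ge1/2$, no sample comes from pair $i$. On this event, $\omega_i$ is uniform given the data and the other coordinates. The conditional mean of the $i$-th square is then at least
$$\tfrac14\big(\sqrt{0.9}-\sqrt{0.1}\big)^2\frac\eta M=\frac\eta{10M}.$$
Summing over $i$ proves the claim. ∎

### 7.4 Proof of Theorem 3.2

**Approximation.** Take $T=1$. By Lemma 6.2, it suffices to prove (7) for boundedly supported $\mu$. Decompose $p$ by Theorem 3.1, with $\pi_1\ge\pi_2\ge\cdots$. Put $M=\lceil e^\ell\rceil$ and $\mathcal I_j=\mathcal I(\rho_j|\gamma_{c_j})$. Since $\pi_j\le1/j$,
$$\sum_{j>M}\pi_j\le\mathrm H(\pi)/\ell .$$

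In $L^2(\gamma_{c_j})$, the function $g_j=\sqrt{\mathrm d\rho_j/\mathrm d\gamma_{c_j}}$ has norm 1 and satisfies $\|\nabla g_j\|^2=\mathcal I_j/4$. Let $P_j$ be its projection on polynomials of degree at most $\ell$. This projection is nonzero because $g_j$ has positive mean. The Hermite expansion gives $1-\|P_j\|^2\le\mathcal I_j/(4\ell)$.

The density $q_j=\varphi(\cdot-c_j)P_j^2/\|P_j\|^2$ therefore satisfies
$$\mathrm h^2(\rho_j,q_j)\le1-\frac{\langle g_j,P_j\rangle}{\|P_j\|}=1-\|P_j\|\le\frac{\mathcal I_j}{4\ell}.$$
Let $q=\sum_{j\le M}\pi_jq_j+\big(\sum_{j>M}\pi_j\big)q_1$, which lies in $\mathcal Q_\ell$. Joint convexity of $\mathrm h^2$ gives
$$\mathrm h^2(p,q)\le\frac1\ell\Big(\mathrm H(\pi)+\frac14\sum_j\pi_j\mathcal I_j\Big)\le\frac{2000\Delta}\ell .$$

**Upper bound in (8).** The class $\mathcal Q_\ell$ has $N=M\big(d+\binom{d+\ell}\ell\big)$ parameters, so $\log N\le C\ell\log(e+d/\ell)$. Its members can be evaluated with $CN$ operations. By (F2), its subgraphs have VC dimension at most $CN^4$.

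Apply (F1) to a countable Hellinger-dense subset of $\mathcal Q_\ell$. When $\Delta\le K$,
$$\mathbb E\,\mathrm h^2(p,\hat q)\le C\Big(\frac K\ell+\frac{N^4\log(en)}n\Big).$$
Take $\ell=\lceil C'r\rceil$ and $n=\lceil(C'N/\varepsilon)^8\rceil$, with $C'$ a large universal constant. The right-hand side is then at most $\varepsilon$. Since $\log(1/\varepsilon)\le r$, this proves the bound on $n_{\rm noisy}$. Clean samples can be noised, so $n_{\rm clean}\le n_{\rm noisy}$.

**Lower bound in (8).** Apply Lemma 7.2 with $\eta=50\varepsilon$, $M=\lfloor e^{K/(4\eta)}\rfloor$, and points sufficiently far apart on a line. Each $\mu_\omega$ belongs to the class, since
$$\Delta(\mu_\omega)\le\mathrm H(\mu_\omega)\le\log2+\eta\log M\le K .$$
As $\eta/40>\varepsilon$, we get $n_{\rm clean}\ge M+1\ge e^{r/200}$. ∎

## 8 Proof of Proposition 4.1

Revealing a mixture label lowers the mutual information by at most its entropy, and cannot increase the mmse. Hence
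$$\Delta_T\Big(\sum_j\pi_j\mu_j\Big)\le\mathrm H(\pi)+\sum_j\pi_j\Delta_T(\mu_j). \tag{19}$$

**(a)** Let $\mu$ be $\sigma^2$-sub-Gaussian, and translate it to be centered. By (2) and Tweedie's formula, $\Delta_T\le\mathbb E\|m_T(X_T)\|^2/(2T)$. The Donsker–Varadhan inequality with linear test functions gives
$$\|m_T(y)\|^2\le2\sigma^2\,\mathrm{KL}(P_{X_0|X_T=y}\|\mu).$$
So $\Delta_T\le(\sigma^2/T)\,\mathrm I(X_0;X_T)$. The covariance of $\mu$ is at most $\sigma^2\mathrm{Id}$, so $\mathrm I(X_0;X_T)\le\frac d2\log(1+\sigma^2/T)$. Since also $\Delta_T\le\mathrm I(X_0;X_T)$,
$$\Delta_T\le\frac d2\min\Big(1,\frac{\sigma^2}T\Big)\log\Big(1+\frac{\sigma^2}T\Big). \tag{20}$$
Together with (19), this proves (a).

**(b)** A Student vector has the form $c+\sqrt W\,\Sigma^{1/2}Z$, where $W$ is independent of $Z\sim\gamma$ and $\mathbb P(W>u)\le C_\nu u^{-\nu/2}$. Let $J=\max(0,\lceil\log_2W\rceil)$. Then $\mathbb P(J=j)\le C_\nu2^{-j\nu/2}$, so $\mathrm H(J)\le C_\nu$. Given $J=j$, the vector is $2^j$-sub-Gaussian. By (19) and (20),
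$$\Delta_T\le\log k+C_\nu+C_\nu d\sum_{j\ge0}2^{-j\nu/2}\min(1,2^j/T)\log(1+2^j/T).$$
Splitting the sum at $2^j=T$ bounds it by $C_\nu T^{-\min(\nu,4)/2}$ for $\nu\ne4$.

**(c)** Let $M=\lfloor\frac12e^{d/(32T)}\rfloor$, so that $M\ge2d^s$. Draw $2M$ independent uniform points $x_{i,0},x_{i,1}$ of $\{-1,1\}^d$.

By Hoeffding's inequality, two of them lie at distance less than $\sqrt d$ with probability at most $2M^2e^{-d/8}\le1/2$. Their empirical $s$-th moment tensor has expected squared Frobenius distance at most $d^s/(2M)\le1/4$ from its mean. So there is a configuration with all pairwise distances at least $\sqrt d$ and tensor error at most 1.

Even moments of Rademacher sums are bounded by Gaussian ones. The average of $\langle u,x\rangle^s$ over these $2M$ points is therefore at most $(s-1)!!+1$ for all unit $u$.

Take $x_0=0$ and $\eta=1/2$. Every $\mu_\omega$ of Lemma 7.2 then satisfies the moment bound. All $2M+1$ points are at distance at least $\sqrt d$ from each other, so each Gaussian puts mass at most $2Me^{-d/(8T)}$ outside its cell. This is at most $1/(20M)$, because $40M^2\le10e^{d/(16T)}\le e^{d/(8T)}$. Lemma 7.2 gives a risk of at least $1/80$. ∎
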